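# From Off-Policy Exploitability Evaluation to Equilibrium Selection: Optimal Reductions for Every Policy Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy exploitability evaluation uses logged play to estimate how much a class of policies can win against a given policy profile. Selection asks for a profile against which the class wins almost nothing. The known route from the first task to the second solves an NP-hard optimization problem. In this study, we show that the two tasks are equivalent for every policy class, in both samples and running time. For fixed horizon, overlap and target accuracy, any sufficiently accurate estimator that uses $m$ trajectories can be turned into a selection method that uses $O(m\log m)$ trajectories. The reduction treats the estimator as a black box and has polynomial overhead in time. An algorithm that only tests whether one fixed profile is a Nash equilibrium gives a selection method with $O(m^{3/2})$ trajectories. Both bounds are optimal. As an application, we consider horizon $T\ge3$ and Markov policies on $S$ abstract states. Selection takes $\Theta(S)$ trajectories with unlimited computation and $\tilde O(S^{T/2})$ in polynomial time. The exponent $T/2$ is optimal under the noisy XOR hardness conjecture.

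## 1 Introduction

Exploitability measures how much can be won against a policy profile, and it is the usual yardstick for agents in zero-sum games. When new play is costly, it has to be estimated from logs produced by other policies. Abe and Kaneko [1] formulated this problem for two-player zero-sum Markov games (TZMGs), with the exploiting policies restricted to a class $\Pi$. They then used their estimators to select a profile, by minimizing the estimated exploitability over $\Pi$.

This minimization is NP-hard even in two-step games (Section 6), so a fast estimator does not give a fast selection method by this route. It is not obvious that it gives one by any route. An estimator returns a single number and need not reveal a policy that attains it. In some statistical models, the optimal value is also far cheaper to estimate than an optimal policy is to learn [19].

In this study, we determine how much easier evaluation can be than selection, for algorithms that are valid in every game. With the horizon, the overlap and the accuracy fixed, we prove the following for every policy class.

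- An estimator of the exploitability of **one fixed profile** that uses $m$ trajectories gives a selection method that uses $O(m\log m)$. Conversely, selection gives evaluation at a constant-factor cost.
- A test of whether that profile is a Nash equilibrium gives a selection method that uses $O(m^{3/2})$ trajectories.
- Both reductions have polynomial overhead in time. Neither sample bound can be improved, even with unlimited time.

To our knowledge, these bounds are new even for horizon one, where the problem contains agnostic classification. The best previous reduction that we know from testing to learning uses on the order of $m^3$ samples [20].

We then apply the reductions to Markov policies on an abstraction with $S$ states. The direct polynomial-time approach treats each observation sequence as a state and uses on the order of $S^T$ trajectories. We reduce this to $\tilde O(S^{T/2})$ and give the whole tradeoff between samples and time, with a conditional lower bound that matches its exponent.

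## 2 Preliminary

### 2.1 Two-Player Zero-Sum Markov Game

A TZMG has a finite state space, a horizon $T$, an initial distribution, and an action set $\mathcal A$ of size $A\ge2$ for each player. At step $t$, the state $s_t$ and the actions $a^1_t,a^2_t$ determine the joint law of the reward and the next state. Player 1 receives the total, possibly discounted, reward $G$, and player 2 receives $-G$. We scale rewards so that $|G|\le1$.

Policies read the state through observations $o^1(s),o^2(s)$ in a fixed set $\mathcal O$. An observation can be the state itself, a feature vector, an abstraction, or private information. The *view* of player $p$ at step $t$ is $h^p_t=(o^p_1,a^p_1,\dots,o^p_t)$. A policy maps views to distributions on $\mathcal A$. For a view-action pair $z=(h_t,a_t)$, we write
$$\pi[z]=\prod_{l\le t}\pi(a_l\mid h_l)\in[0,1].$$
We also allow finite mixtures, in which one policy is drawn before play. Then $\pi[z]$ is the corresponding average.

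### 2.2 Nash Equilibrium and Exploitability

Let $v(\pi_1,\pi_2)=\mathbb E_{\pi_1,\pi_2}[G]$. For nonempty policy classes $\Pi_1,\Pi_2$, the restricted exploitability of [1] is
$$v^{\exp}_\Pi(\pi_1,\pi_2)=\sup_{\pi_1'\in\Pi_1}v(\pi_1',\pi_2)-\inf_{\pi_2'\in\Pi_2}v(\pi_1,\pi_2').$$
The true exploitability $v^{\exp}$ is defined in the same way with all policies allowed. It satisfies $v^{\exp}\ge v^{\exp}_\Pi$, and it vanishes exactly at Nash equilibria.

## 3 Off-Policy Evaluation, Testing, and Selection

We fix $T$, $\mathcal A$, $\mathcal O$, the classes $\Pi_1,\Pi_2$, a behavior profile $\pi^b$ and a target profile $\pi^e$. The historical data are independent trajectories played by $\pi^b$. They record states, observations, actions and rewards.

**Assumption 1.** The action probabilities of $\pi^b$ and $\pi^e$ are known, and $\pi^b_p(a\mid h)\ge1/C$ for all $p,h,a$.

**Definition 1.** Each of the following algorithms reads historical data and must succeed with probability at least $2/3$ in every TZMG.

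- An *$\epsilon$-evaluator* returns $\hat v$ with $v^{\exp}_\Pi(\pi^e)-\epsilon\le\hat v\le v^{\exp}(\pi^e)+\epsilon$.
- An *$\epsilon$-tester* accepts if $v^{\exp}(\pi^e)=0$ and rejects if $v^{\exp}_\Pi(\pi^e)\ge\epsilon$.
- An *$\epsilon$-selector* returns a profile $\hat\pi$ with $v^{\exp}_\Pi(\hat\pi)\le\epsilon$.

Any $\epsilon$-accurate estimator of $v_\Pi^{\exp}$ or of $v^{\exp}$ is an evaluator. An example is the importance sampling estimator of [1], for classes that obey a distribution-free uniform law of large numbers. Estimators that need a correctly specified model of the game are not covered. An $\epsilon$-evaluator gives a $3\epsilon$-tester by accepting when $\hat v\le\epsilon$.

Every profile in $\Pi_1\times\Pi_2$ has $v^{\exp}_\Pi\ge0$. A selector therefore does as well as the best candidate in the objective of [1], up to $\epsilon$. We allow its output to lie outside the classes. Section 6 shows that a polynomial-time reduction needs this freedom.

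### 3.1 Notation

A selector returns programs that compute action probabilities, and its running time includes one execution of them. Real arithmetic, draws from explicit finite distributions, and calls to $\pi^b$ and $\pi^e$ have unit cost.

We write $\Lambda$ for a factor bounded by a universal polynomial in $C^T$ and $1/\epsilon$. It never depends on $\Pi$, $\mathcal O$ or the game. Note that $A\le C$. Exponential dependence on $T$ is inherent in Definition 1: under uniform play, a reward earned only by following one deterministic policy appears once in $A^T$ trajectories.

## 4 Off-Policy Certifiers

The guarantees in Definition 1 hold only for independent samples. We first convert them into a guarantee that holds for every data set, which will let us reuse data adaptively. For view-action pairs $z_1,\dots,z_N$ of a common length $t\le T$ and signs $\xi_1,\dots,\xi_N$, let
$$\operatorname{cor}(\pi)=\frac1N\sum_{i=1}^N\pi[z_i]\,\xi_i .$$

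**Definition 2.** An *$(N,\alpha)$-certifier* for $\Pi_p$ is a randomized algorithm with input $(z_i,\xi_i)_{i\le N}$ and the following properties.

- **(C1)** For all $z_1,\dots,z_N$, it accepts with probability at least $1-\alpha$ when the signs are independent and uniform.
- **(C2)** On every input with $\sup_{\pi\in\Pi_p}\operatorname{cor}(\pi)\ge\alpha$, it accepts with probability at most $\alpha$.

We build a certifier by running the given algorithm in an artificial game. We describe it for player 1. For player 2, exchange the roles and negate the reward.

Take weights $w_i=(w_{i,+},w_{i,-})\in[0,\infty)^2\setminus\{0\}$, and put $|w_i|=w_{i,+}+w_{i,-}$ and $W=\sum_i|w_i|$. In the *replay game* $\mathcal G(w)$, nature draws $i$ with probability $|w_i|/W$. Player 1 is shown the observations of $z_i$ for $t$ steps and a fixed observation afterwards. If the first $t$ actions agree with $z_i$, the final reward is $\pm1$ with probability $w_{i,\pm}/|w_i|$. All other rewards are zero. The state records $i$, the step, and whether the actions have agreed. Player 2 sees a fixed observation and has no influence.

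> **Algorithm 1: Certifier from an Evaluator or a Tester**
>
> **Input:** $(z_i,\xi_i)_{i\le N}$, and the parameters $m',\lambda,q,D_1$ of Lemma 1 below.
>
> 1. Reject if $\operatorname{cor}(\pi^e_1)>\alpha/4$.
> 2. Independently for each $i$, with probability $q$ call $i$ a *decoy* and draw $w_i\sim D_1$. Otherwise set $w_i=(\lambda,0)$ if $\xi_i=1$, and $w_i=(0,\lambda)$ if $\xi_i=-1$.
> 3. Simulate $m'$ trajectories of $\mathcal G(w)$ under $\pi^b$, and run the given algorithm on them.
> 4. Accept if the tester accepts, or if the evaluator returns at most $\alpha/3$. Otherwise reject.

**Theorem 1 (Certifiers).** *Let $\alpha\in(0,1)$ and $m\ge2$. An $(\alpha/5)$-evaluator with $m$ trajectories gives $(N,\alpha)$-certifiers for both classes with $N\le\operatorname{poly}(1/\alpha)\,m\log m$. An $(\alpha/5)$-tester gives them with $N\le\operatorname{poly}(1/\alpha)\,m^{3/2}$. They use $\operatorname{poly}(N,T,A)$ operations and calls to the given algorithm.*

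**Proof sketch of Theorem 1.** A policy with large correlation exploits the replay game, which gives (C2). The difficulty is (C1). Random signs can be exploited too, by a policy that memorizes them, so the evaluator may legitimately report a large value. However, it can notice this only through indices that it sees more than once. The decoys have little total weight, and they make these repetitions uninformative.

**Lemma 1.** *Let $0<\kappa\le1/100$ and $m'\ge1$. There are explicit $\lambda,q\in(0,\kappa]$ and finitely supported distributions $D_0,D_1$ on $[0,\infty)^2\setminus\{0\}$, with $q\,\mathbb E_{D_b}|w|\le\kappa\lambda$ for $b=0,1$, such that the following holds. Define*
$$\mathsf P_1=\tfrac{1-q}{2}\big(\delta_{(\lambda,0)}+\delta_{(0,\lambda)}\big)+qD_1,\qquad \mathsf P_0=(1-q)\,\delta_{(\lambda/2,\lambda/2)}+qD_0 .$$
*Let $\mathsf Q_b$ be the law of two Poisson counts that, given $w\sim\mathsf P_b$, are independent with means $w_+$ and $w_-$. Then, for $N=\lceil4m'/\lambda\rceil$,*
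$$\operatorname{TV}(\mathsf Q_0^{\otimes N},\mathsf Q_1^{\otimes N})\le\kappa .$$
*Either of the following can be arranged:*

- *(a) $1/\lambda=O(\kappa^{-1}\log(m'/\kappa))$;*
- *(b) $1/\lambda=O(\kappa^{-3/2}\sqrt{m'})$ and $D_0=D_1=\delta_{(1/2,1/2)}$.*

With random signs, the weights in Algorithm 1 have law $\mathsf P_1$. By Lemma 1, the given algorithm behaves almost as if they had law $\mathsf P_0$. In that game, every profile is nearly an equilibrium in case (a) and exactly an equilibrium in case (b). The full proof is in Appendix A.1.

## 5 Policy Profile Selection

We now turn certifiers into a selector whose sample size is linear in $N$. Each player runs exponential weights at every view, guided by a critic that is built from the certifier.

Let $\sigma=(\sigma_1,\sigma_2)$ be the current profile. Take a trajectory in which both players act uniformly, and draw a further uniform action $a$ independently. The *example* for player 1 at step $t$ is $(h^1_t,a,y_t)$, where
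$$y_t=\big(\mathbb 1\{a=a^1_t\}-\sigma_1(a^1_t\mid h^1_t)\big)\;G\;\sigma_2[h^2_T,a^2_T]\prod_{l>t}\sigma_1(a^1_l\mid h^1_l).\tag{1}$$
For player 2, exchange the roles and use $-G$. We have $|y_t|\le1$. The regression function $f^*(h,a)=\mathbb E[y_t\mid h,a]$ lies, for each $h$, in the convex set
$$\mathcal K(h)=\Big\{f\in[-1,1]^{\mathcal A}:\ \sum_a\sigma_p(a\mid h)f(a)=0\Big\}.$$

> **Algorithm 2: Selection from Certifiers**
>
> 1. By rejection sampling, convert the historical data into trajectories of uniform play.
> 2. For $k=1,\dots,K=\lceil2\alpha^{-2}\log A\rceil$:
>    - Set $\sigma^k_p(a\mid h)\propto\exp\big(\alpha\sum_{l<k}\hat f^{\,l}_p(h,a)\big)$ for $p=1,2$.
>    - From $\lceil\alpha^{-2}\rceil N$ fresh trajectories, form the examples (1) for $\sigma^k$.
>    - For each player and each step, compute the critic $\hat f^{\,k}_p$ of Lemma 2 below.
>
> **Output:** for each player, the uniform mixture $\hat\pi_p$ of $\sigma_p^1,\dots,\sigma_p^K$.

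**Theorem 2 (Selection from certifiers).** *Let $\epsilon\in(0,1)$ and $\alpha=\epsilon/(100\,TA^{2T+1})$. Given $(N,\alpha)$-certifiers for both classes, Algorithm 2 is an $\epsilon$-selector with at most $\Lambda N$ trajectories. It uses $\operatorname{poly}(N,C^T,1/\epsilon)$ operations and calls to the certifiers.*

Theorems 1 and 2 give our main result.

**Theorem 3 (Equivalence of evaluation and selection).** *Suppose Assumption 1 holds. Let $\Pi_1,\Pi_2$ be arbitrary, let $m\ge2$ and $\epsilon\in(0,1)$, and put $\epsilon'=\epsilon/(500\,TA^{2T+1})$.*

- *(a) An $\epsilon'$-evaluator with $m$ trajectories gives an $\epsilon$-selector with $\Lambda\,m\log m$ trajectories.*
- *(b) An $\epsilon'$-tester with $m$ trajectories gives an $\epsilon$-selector with $\Lambda\,m^{3/2}$ trajectories.*
- *(c) An $\epsilon$-selector with $m$ trajectories gives a $4\epsilon$-evaluator with $\Lambda\,m$ trajectories.*

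*Each reduction uses $\operatorname{poly}(m,C^T,1/\epsilon)$ operations and calls to the given algorithm, and has no other access to the classes.*

**Theorem 4 (Optimality).** *For every $T$ and $S\ge2$, there are classes with $A=C=2$ and uniform $\pi^b,\pi^e$ such that the following holds. For each fixed accuracy, there is a polynomial-time evaluator with $O(S/\log S)$ trajectories and a polynomial-time tester with $O(S^{2/3})$ trajectories. Every $(1/5)$-selector needs more than $S/10$ trajectories.*

Thus neither $m\log m$ nor $m^{3/2}$ can be replaced by a function of smaller order. Theorem 3 also transfers lower bounds. If polynomial-time selection needs $n$ trajectories, then polynomial-time evaluation at accuracy $\epsilon'$ needs $\Omega(n/\log n)$, and testing needs $\Omega(n^{2/3})$.

For a profile outside the classes, one strong policy could offset one weak policy in $v_\Pi^{\exp}$. This can be ruled out.

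**Proposition 1.** *In Theorem 3(a) and (b), replace $\epsilon'$ by $c\epsilon^2/(TA^{2T+1})$ for a small absolute constant $c>0$. Then the output can be made to satisfy, with probability at least $2/3$,*
$$\sup_{\pi_1\in\Pi_1}v(\pi_1,\hat\pi_2)-\epsilon\ \le\ v(\hat\pi_1,\hat\pi_2)\ \le\ \inf_{\pi_2\in\Pi_2}v(\hat\pi_1,\pi_2)+\epsilon .$$

**Proof sketch of Theorem 2.**

**Construction of the critic:** The critic need not be close to $f^*$. It suffices that no policy in the class correlates with its error.

**Lemma 2.** *Let $(h,a,y)$ be an example as in (1), and let $\mu$ be the law of $(h,a)$. From an $(N,\alpha)$-certifier for $\Pi_p$ and $\lceil\alpha^{-2}\rceil N$ independent examples, one can construct $\hat f$ with $\hat f(h,\cdot)\in\mathcal K(h)$ for all $h$ and*
$$\mathbb E\Big[\sup_{\pi\in\Pi_p}\mathbb E_{z\sim\mu}\big[\pi[z]\,(f^*(z)-\hat f(z))\big]\Big]_+\le11\alpha,$$
*where $[x]_+=\max(x,0)$ is taken inside the outer expectation. Computing $\hat f(h,\cdot)$ takes $\operatorname{poly}(N,A,1/\alpha)$ operations and calls to the certifier.*

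We reveal the signs of the current residuals one at a time and track the certifier's acceptance probability. If some policy correlates with the residuals, this probability falls from nearly one to nearly zero. Betting on the fall lowers the total squared error by a constant. The total squared error is at most $N$, so this can happen only $O(N)$ times. Since (C2) holds for every input, all these corrections can use the same $N$ examples.

**Regret of the policies:** The gain from any deviation is a fixed multiple of $\sum_t\mathbb E[\pi[z]f^*(z)]$. Lemma 2 lets us replace $f^*$ by $\hat f$, and exponential weights controls $\sum_k\hat f^k$ at every view. The full proof is in Appendix A.2.

## 6 Markov Policies on a State Abstraction

Let $\mathcal O=\{1,\dots,S\}$, and let $\Pi_p$ consist of all policies $\pi_t(a\mid o_t)$ that depend only on the step and the current observation. The underlying state space may be much larger than $S$. Put
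$$e(T,\beta)=1+(T/2-1)(1-\beta).$$

Our lower bound uses the noisy XOR conjecture, also known as sparse learning parity with noise [3]. Its exponent agrees with the sum-of-squares lower bounds of [21]. A sample consists of $T$ distinct uniform indices $o_1,\dots,o_T\in\mathcal O$ and a sign $\chi$. In the null case, $\chi$ is uniform and independent of the indices. In the planted case, $\chi$ is $\prod_tx_{o_t}$ flipped with probability $1/4$, where $x\in\{\pm1\}^S$ is hidden and uniform.

**Assumption 2.** For fixed $T\ge3$, $\beta\in[0,1)$ and $c\in(0,1)$, no algorithm with running time $S^{O(S^\beta)}$ distinguishes the two cases with advantage $1/3$ from $O(S^{e(T,\beta)-c})$ samples for all large $S$.

**Theorem 5 (Samples and time).** *Fix $T\ge2$, $A$, $C$, $\epsilon$ and $\beta\in[0,1)$.*

- *(a) With unlimited time, $O(S)$ trajectories suffice for selection, evaluation and testing.*
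- *(b) In time $S^{O(S^\beta)}$, $\tilde O(S^{e(T,\beta)})$ trajectories suffice for all three tasks. In particular, $\tilde O(S^{T/2})$ suffice in polynomial time.*
- *(c) Let $A=2$, let $\pi^b,\pi^e$ be uniform, and let $\epsilon\le1/5$. Selection needs $\Omega(S)$ trajectories. If $T\ge3$ and Assumption 2 holds, none of the three tasks can be solved in time $S^{O(S^\beta)}$ with $O(S^{e(T,\beta)-c})$ trajectories, for any $c\in(0,1)$.*

For $T=2$, polynomial time costs only logarithmic factors in samples. In contrast, the optimization in [1] is already NP-hard, as the reduction of [4] shows. Let nature draw a uniform edge of an oriented graph and one of its two endpoints. Player 1 sees the edge and then the endpoint, and plays signs $a_1,a_2$. The reward is $a_1a_2$ at the head of the edge and $-a_1a_2$ at the tail. The best value in $\Pi_1$ is the fraction of edges in a maximum cut, which is NP-hard to approximate within a small additive constant [16].

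Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a polynomial-time selector with small $\epsilon$ therefore cannot stay within $\Pi$ or its mixtures, although a polynomial-time evaluator exists.

## 7 Related Work

Abe and Kaneko [1] bound the errors of evaluation and selection by the entropy of the policy class. Later studies give coverage conditions and sample bounds for offline equilibrium learning in tabular and linear games [13, 26, 27]. Our results instead compare the tasks for arbitrary classes, and they account for running time. Noisy parity has been used to prove hardness of online play in Markov games [5].

The closest studies are those of Vadhan [22] and of Kothari and Livni [20], who show that learning and refutation are equivalent up to polynomial factors. For horizon one and two actions, our testers are distribution-free refuters, and we lower the exponent of [20] from $3$ to the optimal $3/2$. Their reduction also applies to a fixed input distribution, whereas ours does not. Daniely, Linial and Shalev-Shwartz [14] and Barak and Moitra [6] connect tradeoffs between samples and time to the refutation of random constraints. We follow this connection in Section 6 and use the refutation algorithms of [2, 15].

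Lemma 1 adapts two lower-bound devices from distribution testing: heavy elements that mask collisions [7, 11], and moment matching with Chebyshev polynomials [23, 25]. Blais, Ferreira Pinto and Harms [9] use lower bounds of this kind to relate distribution-free testing to VC dimension. We run the constructions inside an algorithm, so the conclusion also holds under limits on computation.

A logarithmic saving of evaluation over learning is known for optimal stopping [29]. The polynomial savings of [19] rely on assumptions about the distribution. Theorem 3 shows that such savings are impossible for estimators that are valid in every game.

Prediction by random completion of the data comes from Cover [12] and Cesa-Bianchi and Shamir [10]. Our critic stacks such predictors as in online boosting [8], and its guarantee is a form of multiaccuracy [17]. Algorithm 2 is a variant of counterfactual regret minimization with estimated values [24, 28].

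## 8 Conclusion

In this study, we showed that any efficient method for evaluating exploitability in every game gives an efficient method for selecting a profile that the policy class cannot exploit. The optimal sample bounds are $m\log m$ from evaluation and $m^{3/2}$ from testing. The polynomial overheads are large, and we do not claim that the reductions are practical. It remains open whether similar reductions exist for estimators that use a model to avoid exponential dependence on the horizon.

## References

[1] K. Abe and Y. Kaneko. Off-policy exploitability-evaluation in two-player zero-sum Markov games. AAMAS, 2021. arXiv:2007.02141.

[2] J. Abascal, V. Guruswami, and P. Kothari. Strongly refuting all semi-random Boolean CSPs. SODA, 2021.

[3] M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.

[4] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput., 2006.

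[5] Y. Bai, C. Jin, and T. Yu. Near-optimal reinforcement learning with self-play. NeurIPS, 2020.

[6] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.

[7] T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, and P. White. Testing closeness of discrete distributions. J. ACM, 2013.

[8] A. Beygelzimer, E. Hazan, S. Kale, and H. Luo. Online gradient boosting. NeurIPS, 2015.

[9] E. Blais, R. Ferreira Pinto Jr., and N. Harms. VC dimension and distribution-free sample-based testing. STOC, 2021.

[10] N. Cesa-Bianchi and O. Shamir. Efficient online learning via randomized rounding. NeurIPS, 2011.

[11] S. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. SODA, 2014.

[12] T. Cover. Behavior of sequential predictors of binary sequences. Fourth Prague Conference on Information Theory, 1965.

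[13] Q. Cui and S. Du. When is offline two-player zero-sum Markov game solvable? arXiv:2201.03522.

[14] A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NeurIPS, 2013.

[15] V. Guruswami, P. Kothari, and P. Manohar. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. STOC, 2022.

[16] J. Håstad. Some optimal inapproximability results. J. ACM, 2001.

[17] Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.

[18] J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. IEEE Trans. Inf. Theory, 2018.

[19] W. Kong, G. Valiant, and E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. AISTATS, 2020.

[20] P. Kothari and R. Livni. Improper learning by refuting. ITCS, 2018.

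[21] P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC, 2017.

[22] S. Vadhan. On learning vs. refutation. COLT, 2017.

[23] G. Valiant and P. Valiant. The power of linear estimators. FOCS, 2011.

[24] K. Waugh, D. Morrill, J. A. Bagnell, and M. Bowling. Solving games with functional regret estimation. AAAI, 2015.

[25] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist., 2019.

[26] Y. Yan, G. Li, Y. Chen, and J. Fan. Model-based reinforcement learning for offline zero-sum Markov games. arXiv:2206.04044.

[27] H. Zhong, W. Xiong, J. Tan, L. Wang, T. Zhang, Z. Wang, and Z. Yang. Pessimistic minimax value iteration: provably efficient equilibrium learning from offline datasets. arXiv:2202.07511.

[28] M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. NeurIPS, 2007.

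[29] Certifying the optimality of a stopping policy. arXiv:2612.47818.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

Put $\kappa=\alpha^2/1000$ and $\theta=\alpha/40$. By taking a median or a majority of $O(\log(1/\kappa))$ runs, we reduce the failure probability of the given algorithm to $\kappa$. Algorithm 1 uses this amplified version. Let $m'$ be its sample size, increased if necessary so that $m'\ge1/\kappa$.

We use Lemma 1(a) for an evaluator and Lemma 1(b) for a tester. This gives the stated bounds on $N$, and also $N\ge4/\kappa^2$.

In $\mathcal G(w)$, a policy $\pi$ of player 1 has value
$$u(\pi)=\frac1W\sum_i\pi[z_i]\,(w_{i,+}-w_{i,-}),$$
and $v^{\exp}_\Pi(\pi^e)=\sup_{\pi\in\Pi_1}u(\pi)-u(\pi^e_1)$.

Let $E$ be the event that there are at most $\theta N$ decoys and that their total weight is at most $\theta N\lambda$. Whether the decoys are drawn from $D_0$ or $D_1$, Markov's inequality gives $\Pr(E^c)\le2\kappa/\theta=0.08\alpha$. On $E$, we have $|W/(N\lambda)-1|\le\theta$.

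**Proof of (C2).** On $E$, we have $|Wu(\pi)/(N\lambda)-\operatorname{cor}(\pi)|\le2\theta$ for every $\pi$. Since $|u|\le1$, it follows that $|u(\pi)-\operatorname{cor}(\pi)|\le3\theta$.

Suppose that $\sup_{\Pi_1}\operatorname{cor}\ge\alpha$ and that step 1 does not reject. Then, on $E$,
$$v_\Pi^{\exp}(\pi^e)\ge\alpha-\alpha/4-6\theta=0.6\alpha .$$
A successful tester rejects, and a successful evaluator returns at least $0.4\alpha>\alpha/3$. The acceptance probability is thus at most $0.08\alpha+\kappa\le\alpha$.

**Proof of (C1).** With uniform signs, step 1 rejects with probability at most $16/(\alpha^2N)\le\kappa$, by Chebyshev's inequality. We analyze steps 2–4 without conditioning on step 1. The weights $w_i$ are then independent with law $\mathsf P_1$.

First suppose instead that they have law $\mathsf P_0$. Only decoys then contribute to $u$.

- In case (a), on $E$ we have $|u|\le2\theta$, so $v^{\exp}(\pi^e)\le4\theta=0.1\alpha$. A successful evaluator returns at most $0.3\alpha<\alpha/3$.
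- In case (b), $u\equiv0$, so a successful tester accepts.

In both cases, step 4 rejects with probability at most $0.08\alpha+\kappa$.

It remains to compare the two priors. The trajectories can be generated from $m'$ independent draws of a pair $(i,\pm)$ with probabilities $w_{i,\pm}/W$, by a procedure that does not depend on $w$. To produce these draws, take $\operatorname{Poisson}(w_{i,\pm})$ copies of each pair, order all copies uniformly, and keep the first $m'$. Given $w$, and given that there are at least $m'$ copies, the kept pairs have the required law.

On $E$ we have $W\ge2m'$, so there are too few copies with probability at most $4/W\le2\kappa$. By Lemma 1, the laws of the trajectories under the two priors therefore differ by at most $\kappa+2(0.08\alpha+2\kappa)$ in total variation.

Adding these bounds, Algorithm 1 rejects with probability at most $0.24\alpha+7\kappa\le\alpha$. ∎

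### A.2 Proof of Theorem 2

**Step 1: Uniform trajectories.** Keep each logged trajectory with probability $\prod_{t,p}(C\pi^b_p(a^p_t\mid h^p_t))^{-1}\le1$. The overall acceptance probability is $(A/C)^{2T}$, and the kept trajectories have the law of uniform play. We need $n_0=K\lceil\alpha^{-2}\rceil N$ of them. By Markov's inequality, $\lceil20(C/A)^{2T}n_0\rceil\le\Lambda N$ logged trajectories suffice, except with probability $0.05$.

**Step 2: The gain from a deviation.** Fix $\sigma$ and a policy $\pi$ of player 1. We omit the superscript 1 and put $\pi[h_0,a_0]=1$. Averaging over the extra action $a$ in (1) gives
$$\mathbb E\big[\pi[h_t,a]\,y_t\big]=\frac1A\,\mathbb E\Big[\pi[h_{t-1},a_{t-1}]\,\big(\pi(a_t\mid h_t)-\sigma_1(a_t\mid h_t)\big)\Big(\prod_{l>t}\sigma_1(a_l\mid h_l)\Big)\sigma_2[h^2_T,a^2_T]\,G\Big].$$
The sum over $t$ telescopes to
$$\frac1A\,\mathbb E\big[(\pi[h_T,a_T]-\sigma_1[h_T,a_T])\,\sigma_2[h^2_T,a^2_T]\,G\big].$$
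Let $\mu_t$ be the law of $(h_t,a)$, which does not depend on $\sigma$. By importance sampling,
$$v(\pi,\sigma_2)-v(\sigma_1,\sigma_2)=A^{2T+1}\sum_{t=1}^T\mathbb E_{z\sim\mu_t}\big[\pi[z]f^*(z)\big].\tag{2}$$
By linearity, (2) also holds when $\pi$ is a mixture.

**Step 3: Exponential weights.** Since $\hat f^k_1(h,\cdot)\in\mathcal K(h)$, Hoeffding's lemma gives $\sum_a\sigma_1^k(a\mid h)e^{\alpha\hat f_1^k(h,a)}\le e^{\alpha^2/2}$. Multiplying over $k$, we obtain
$$\frac1A\sum_a\exp\Big(\alpha\sum_k\hat f_1^k(h,a)\Big)\le e^{K\alpha^2/2}.$$
Hence, for every $z$,
$$\frac1K\sum_k\hat f^k_1(z)\le\frac{\log A}{\alpha K}+\frac\alpha2\le\alpha.\tag{3}$$

**Step 4: Exploitability.** Put $\bar v=\frac1K\sum_kv(\sigma_1^k,\sigma_2^k)$, and define
$$R_1=\sup_{\pi\in\Pi_1}v(\pi,\hat\pi_2)-\bar v,\qquad R_2=\bar v-\inf_{\pi\in\Pi_2}v(\hat\pi_1,\pi).$$
Average (2) over the rounds, and in round $k$ write $f^*=\hat f^k_1+(f^*-\hat f^k_1)$. We bound the first part by (3). We bound the second by Lemma 2, applied conditionally on the earlier rounds. The same argument applies to player 2, so
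$$\mathbb E\big[\max(R_p,0)\big]\le12\,TA^{2T+1}\alpha=0.12\,\epsilon\qquad(p=1,2).\tag{4}$$
Since $v^{\exp}_\Pi(\hat\pi)=R_1+R_2$, it exceeds $\epsilon$ with probability at most $0.24$. Together with Step 1, the failure probability is less than $1/3$.

**Step 5: Running time.** We store the examples of round $k$ together with the values of $\sigma^k_p$ at their views. At a new view $h$, we compute $\sigma^1_p,\hat f^1_p,\sigma^2_p,\hat f^2_p,\dots$ at $h$, in this order. Each critic needs the current policy only at $h$ and at its stored views. Thus $K$ evaluations of critics suffice. ∎

### A.3 Proof of Theorem 3

Parts (a) and (b) follow from Theorems 1 and 2, because $\epsilon'=\alpha/5$.

For (c), consider the game in which nature plays $\pi^e_2$ in place of player 2, with that policy's view added to the state. The nominal player 2 sees a fixed observation and has no influence. To obtain historical data for this game, keep each logged trajectory with probability
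$$\frac{\pi^e_2[h^2_T,a^2_T]}{C^T\,\pi^b_2[h^2_T,a^2_T]}\le1,$$
and draw the nominal actions afresh from $\pi^b_2$. The acceptance probability is $C^{-T}$.

In this game, a successful selector returns $\hat\pi_1$ with $v(\hat\pi_1,\pi^e_2)\ge\sup_{\Pi_1}v(\cdot,\pi^e_2)-\epsilon$. Run it three times on independent data. Estimate the three values within $\epsilon$ by importance sampling on $O(C^{4T}/\epsilon^2)$ fresh trajectories, and keep the largest estimate.

With probability at least $0.9$, this estimate is at least $\sup_{\Pi_1}v(\cdot,\pi^e_2)-2\epsilon$ and at most the unrestricted best-response value plus $\epsilon$. Do the same for player 2 with reward $-G$, and add the two estimates. ∎

### A.4 Proof of Theorem 4

We use two published results on a pair of unknown distributions over $d$ points. Fix $\eta>0$. With success probability $0.9$ and in polynomial time, one can:

- estimate their total variation distance within $\eta$ from $O(d/\log d)$ samples of each [18, 23];
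- distinguish equality from distance at least $\eta$ using $O(d^{2/3})$ samples of each [11].

Let $\mathcal O=\{1,\dots,S\}$ and $\mathcal A=\{\pm1\}$. Let $\Pi_p$ contain the policies whose first action is a function of the first observation and whose later actions are uniform. In every game,
$$v^{\exp}_\Pi(\pi^e)=\sum_{p=1}^2\sum_{o\in\mathcal O}\Big|\mathbb E_{\pi^b}\big[\mathbb 1\{o^p_1=o\}\,a^p_1G\big]\Big| .$$
Round $a^p_1G$ to a random sign $\zeta$ with the same conditional mean. The inner sum equals the total variation distance between the laws of $(o^p_1,\zeta)$ and $(o^p_1,-\zeta)$. We can sample both laws, so the two cited results give the evaluator and the tester.

For the lower bound, let $o^1_1$ be uniform and let $G=a^1_1x_{o^1_1}$, where $x\in\{\pm1\}^S$ is drawn uniformly. Then $v_\Pi^{\exp}(\hat\pi)=1-v(\hat\pi)\le2$. Observations absent from the data contribute zero to $\mathbb E\,v(\hat\pi)$. With at most $S/10$ trajectories, we therefore have $\mathbb E\,v_\Pi^{\exp}(\hat\pi)\ge0.9$. A $(1/5)$-selector would have expectation at most $\frac23\cdot\frac15+\frac13\cdot2=0.8$. ∎

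### A.5 Proof of Proposition 1

Put $\gamma=\epsilon/10$ and $R=\lceil2/\gamma\rceil+2$. We run Algorithm 2 a total of $R$ times, with accuracy $\gamma/(10R)$. Before each run, we add all earlier outputs to the classes.

To obtain certifiers for the enlarged classes, apply Theorem 1 with $\alpha/2$, and also reject if an added policy has correlation at least $\alpha$. Under random signs, the extra rejection probability is at most $R/(\alpha^2N)\le\alpha/2$, by the lower bound on $N$ in Appendix A.1.

Let $(\pi^r_1,\pi^r_2)$ be the output of run $r$. Let $c_r\in[-1,1]$ be an importance sampling estimate of its $\bar v$. By (4) and a union bound, all regrets are at most $\gamma$ with probability at least $0.97$. By increasing $\Lambda$, we ensure with probability at least $0.9$ that rejection sampling succeeds and that every estimate in this proof is within $\gamma$. On these events,
$$v(\pi_1,\pi^r_2)\le c_r+2\gamma,\qquad v(\pi^r_1,\pi_2)\ge c_r-2\gamma$$
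for all $\pi_1,\pi_2$ in the enlarged classes of run $r$.

By the pigeonhole principle, some $r<r'$ have $|c_r-c_{r'}|\le\gamma$. Put $\bar c=c_{r'}$. Every mixture of $\pi^r_2$ and $\pi^{r'}_2$ concedes at most $\bar c+3\gamma$ to $\Pi_1$. Every mixture of $\pi^r_1$ and $\pi^{r'}_1$ earns at least $\bar c-3\gamma$ against $\Pi_2$. Moreover,
$$v(\pi^r_1,\pi^{r'}_2)\le\bar c+2\gamma,\qquad v(\pi^{r'}_1,\pi^r_2)\ge\bar c-2\gamma .$$
Move both mixing weights linearly from the first of these profiles to the second. By continuity, some profile on this path has value within $2\gamma$ of $\bar c$. Using estimates of the four cross values, we find one whose value is within $4\gamma$ of $\bar c$. Neither player can gain more than $7\gamma\le\epsilon$ by deviating to the class. ∎

### A.6 Proof of Theorem 5

For the upper bounds, it suffices to construct certifiers for each fixed $\alpha$, by Theorem 2 and Theorem 3(c).

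**(a)** By multilinearity, $\sup_{\Pi_p}\operatorname{cor}$ is attained at one of the $A^{TS}$ deterministic policies. Accept when it is less than $\alpha$. Then (C2) is immediate. Hoeffding's inequality and a union bound give (C1) with $N=O(S)$.

**(b)** We use the semirandom refutation theorem of Guruswami, Kothari and Manohar [15] in the following form.

> Fix $k\ge2$, $\beta\in[0,1)$ and $\eta>0$. There is an algorithm with running time $d^{O(d^\beta)}$ that takes a $k$-uniform hypergraph with $d$ vertices, $M$ edges and signs $\xi_e$, and always returns an upper bound on $\max_{x\in\{\pm1\}^d}\sum_e\xi_e\prod_{j\in e}x_j$. For every hypergraph with $M\ge M_0=\tilde O(d^{\,e(k,\beta)})$, the bound is at most $\eta M$ with probability $1-o(1)$ over independent uniform signs, as $d\to\infty$.

For $k=2$ we need only bipartite graphs. There the statement also follows from the Grothendieck relaxation [4] and a union bound.

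Introduce one variable for each probability $\pi_l(a\mid o)$, so that $d=TSA$. Each $\pi[z_i]$ is a product of $t$ distinct variables. Pad it with one fixed variable from each later step, and set these extra variables to one. By multilinearity, $N\sup_{\Pi_p}\operatorname{cor}$ is at most the maximum over $\{\pm1\}^d$ for a signed $T$-uniform hypergraph with $N$ edges, some of which may be repeated.

Put $r=\lceil64\alpha^{-4}\rceil$ and $N=\lceil4rM_0/\alpha\rceil$. We bound this maximum in three parts.

1. For each edge of multiplicity at least $r$, use the absolute value of the sum of its signs. Under random signs, the total has mean at most $N/\sqrt r$. It therefore exceeds $\alpha N/4$ with probability at most $\alpha/2$.
2. Split the remaining edges into at most $r$ hypergraphs without repetitions. For those with fewer than $M_0$ edges, use the number of edges. Their total is at most $\alpha N/4$.
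3. For the others, run the cited algorithm with $\eta=\alpha/4$. Under random signs, their total is at most $\alpha N/4$ with probability $1-o(1)$.

Accept when the sum of the three bounds is less than $\alpha N$. Property (C2) always holds, and (C1) holds for large $S$. For bounded $S$, use part (a).

**(c)** The game in Appendix A.4 gives the $\Omega(S)$ bound.

For the conditional bound, let nature draw the indices $o_1,\dots,o_T$ and show $o_t$ to player 1 at step $t$. The state records the indices, the step and the product of the past actions. The final reward is $\chi\prod_ta^1_t$, with $\chi$ drawn at the last step. Player 2 has no influence. Each noisy XOR sample, together with uniform actions, gives one trajectory.

In the null case, all policies have value zero. In the planted case, the uniform policy has value zero, while the Markov policy $a_t=x_{o_t}$ has value $1/2$. A tester, or an evaluator with threshold $1/4$, thus distinguishes the cases with advantage at least $1/3$.

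In the planted case, a selector returns a policy of value at least $0.3$ with probability at least $2/3$. Playing this policy on a constant number of fresh samples again gives advantage at least $1/3$. Each of the three algorithms would contradict Assumption 2. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

**(a)** Let $d\ge1$ be the least integer with $2^d\ge400m'd/\kappa^2$, so that $d=O(\log(m'/\kappa))$. Put $\lambda=\kappa/(80d)$ and
$$\tau_j=\lambda+\frac d{40}\Big(1-\cos\frac{j\pi}d\Big)\in[\lambda,d/11],\qquad j=0,\dots,d.$$
Let $\ell_j=\prod_{l\ne j}\tau_l/(\tau_l-\tau_j)$. By Lagrange interpolation, $\varphi(0)=\sum_j\ell_j\varphi(\tau_j)$ for every polynomial $\varphi$ of degree at most $d$. The sign of $\ell_j$ is $(-1)^j$, and $\ell_0\ge1$.

Apply this to $\varphi(\tau)=\mathrm{Ch}_d(1-40(\tau-\lambda)/d)$, where $\mathrm{Ch}_d$ is the Chebyshev polynomial of the first kind. We have $\varphi(\tau_j)=(-1)^j$. Also, $\mathrm{Ch}_d(1+x)\le\cosh(d\sqrt{2x})\le e^{d^2x}$ for $x\ge0$. Therefore
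$$\sum_j|\ell_j|=\mathrm{Ch}_d(1+40\lambda/d)\le e^{\kappa/2}\le1+\kappa .$$
Put $c_0=\ell_0-1$ and $c_j=\ell_j$ for $j\ge1$. Then $\sum_j|c_j|\le\kappa$.

Let $\psi$ be a polynomial in two variables, of degree at most $d$, with $\psi(0)=0$. For a direction $b\in\mathbb R^2$, interpolation of $\psi(\tau b)/\tau$ gives
$$\psi(\lambda b)+\sum_j\frac{\lambda c_j}{\tau_j}\,\psi(\tau_jb)=\lambda\,\nabla\psi(0)\cdot b .$$
Combine the directions $(1,0)$, $(0,1)$ and $(\frac12,\frac12)$ with coefficients $\frac12,\frac12,-1$. The right-hand sides cancel. Let $\nu^+$ and $\nu^-$ be the positive and negative parts of
$$\nu=\sum_j\frac{\lambda c_j}{\tau_j}\Big(\tfrac12\delta_{(\tau_j,0)}+\tfrac12\delta_{(0,\tau_j)}-\delta_{(\tau_j/2,\tau_j/2)}\Big).$$
They have the same mass $\sum_j\lambda|c_j|/\tau_j\le\kappa$, and $\int|w|\,d\nu^\pm\le\kappa\lambda$. Hence the measures
$$\tfrac12\delta_{(\lambda,0)}+\tfrac12\delta_{(0,\lambda)}+\nu^+\qquad\text{and}\qquad\delta_{(\lambda/2,\lambda/2)}+\nu^-$$
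have the same mass and the same moments up to degree $d$. Normalizing them defines $\mathsf P_1$ and $\mathsf P_0$, with $D_1\propto\nu^+$ and $D_0\propto\nu^-$. The required bounds on $q$ and on the decoy weights follow.

Expand each Poisson probability $e^{-|w|}w_+^jw_-^l/(j!\,l!)$ into homogeneous parts in $w$. The absolute values of the parts of degree $k$, summed over $(j,l)$, equal $(2|w|)^k/k!$. The parts of degree at most $d$ have the same mean under both priors. Thus
$$\operatorname{TV}(\mathsf Q_0,\mathsf Q_1)\le\sum_{k>d}\frac{(2d/11)^k}{k!}\le\sum_{k>d}\Big(\frac{2e}{11}\Big)^k\le2^{-d}.$$
Since $N\le5m'/\lambda=400m'd/\kappa$, the product measures differ by at most $N2^{-d}\le\kappa$.

**(b)** Put $\lambda=\kappa^{3/2}/(7\sqrt{m'})$ and $q=\kappa\lambda$. The laws $\mathsf Q_0$ and $\mathsf Q_1$ agree on pairs of counts with sum at most one. On each of the $k+1$ pairs with sum $k\ge2$,
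$$|\mathsf Q_1-\mathsf Q_0|\le\frac{\lambda^k}{k!},\qquad \mathsf Q_0\ge\frac{\kappa\lambda}{e\,2^kk!}.$$
It follows that
$$\operatorname{KL}(\mathsf Q_1\|\mathsf Q_0)\le\chi^2(\mathsf Q_1\|\mathsf Q_0)\le\frac e{\kappa\lambda}\sum_{k\ge2}\frac{(k+1)(2\lambda^2)^k}{k!}\le\frac{17\lambda^3}\kappa .$$
By Pinsker's inequality and $N\le5m'/\lambda$, the squared total variation distance of the products is at most $43m'\lambda^2/\kappa\le\kappa^2$. ∎

### B.2 Proof of Lemma 2

Take $N$ independent examples $(h_i,a_i,y_i)$, and put $z_i=(h_i,a_i)$ and $J=\lceil N/\alpha\rceil$. Recall that $a_i$ is uniform and independent of $h_i$.

**Step 1: Sequential predictions.** All views $h_1,\dots,h_N$ are available from the start. For a prefix $\omega$ of a sequence $(a_1,\xi_1,\dots,a_N,\xi_N)$, let $M(\omega)$ be the probability that the certifier accepts when the remaining entries are filled in independently and uniformly.

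We process $i=1,\dots,N$ in order. At position $i$, set $f_{1,i}=0$. For $j=1,\dots,J$, put $\omega_{j,i}=(a_l,\xi_{j,l})_{l<i}$ and
$$\bar g_{j,i}(a)=M(\omega_{j,i},a)\,\frac{M(\omega_{j,i},a,-1)-M(\omega_{j,i},a,+1)}2 .$$
Three independent runs of the certifier on random completions give an unbiased estimate of this number in $[-1,1]$. Let $g_{j,i}(a)$ be the average of $J$ independent such estimates. Set
$$f_{j+1,i}=\operatorname{Proj}_{\mathcal K(h_i)}\big(f_{j,i}+2g_{j,i}\big),$$
where the projection is Euclidean. Only then read $(a_i,y_i)$. For each $j$, draw a sign $\xi_{j,i}$ with mean $(y_i-f_{j,i}(a_i))/2$, using fresh randomness.

**Step 2: A correlated residual yields a gain.** Fix $j$, and let $B_j$ be the event that
$$\sup_{\pi\in\Pi_p}\frac1N\sum_i\pi[z_i]\,\xi_{j,i}\ge\alpha .$$
With $\Delta=(M(\omega,a,-1)-M(\omega,a,+1))/2$, we have $M(\omega,a,\xi)=M(\omega,a)-\xi\Delta$. Since $0\le M\le1$,
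$$M(\omega,a)^2-M(\omega,a,\xi)^2=2\xi M(\omega,a)\Delta-\Delta^2\le2\xi\bar g(a)-\bar g(a)^2 .$$
The action $a_i$ is uniform given everything read or drawn before it. Jensen's inequality therefore gives $\mathbb E\,M(\omega_{j,i})^2\le\mathbb E\,M(\omega_{j,i},a_i)^2$. Summing over $i$,
$$\mathbb E\sum_i\big(2\xi_{j,i}\bar g_{j,i}(a_i)-\bar g_{j,i}(a_i)^2\big)\ge\mathbb E\,M(\emptyset)^2-\mathbb E\,M(\omega_{j,N+1})^2 .$$
By (C1), $M(\emptyset)\ge1-\alpha$. By (C2), $M(\omega_{j,N+1})^2\le1-\mathbb 1_{B_j}+\alpha^2$. The right-hand side is thus at least $\Pr(B_j)-2\alpha$.

The fresh randomness in $g_{j,i}$ is independent of $(a_i,\xi_{j,i})$ and of $\bar g_{j,i}$. Replacing $\bar g$ by $g$ therefore lowers the left-hand side by at most $N/J\le\alpha$. We obtain
$$\mathbb E\sum_i\big(2\xi_{j,i}g_{j,i}(a_i)-g_{j,i}(a_i)^2\big)\ge\Pr(B_j)-3\alpha.\tag{5}$$

**Step 3: Few levels have a correlated residual.** Let $\|f\|^2=\frac1A\sum_af(a)^2$ and
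$$\Psi_j=\mathbb E\sum_i\|f^*(h_i,\cdot)-f_{j,i}\|^2 .$$
Given $a_i$ and everything before it, $\xi_{j,i}$ has mean $(f^*(z_i)-f_{j,i}(a_i))/2$. The projection does not increase the distance to $f^*(h_i,\cdot)\in\mathcal K(h_i)$. Expanding the square gives
$$\Psi_{j+1}\le\Psi_j-4\,\mathbb E\sum_i\big(2\xi_{j,i}g_{j,i}(a_i)-g_{j,i}(a_i)^2\big).$$
Since $\Psi_1\le N$ and $\Psi_{J+1}\ge0$, inequality (5) implies
$$\frac1J\sum_j\Pr(B_j)\le3\alpha+\frac N{4J}\le4\alpha .$$
The correlation of a policy in $\Pi_p$ with the signs of level $j$ is at most $\alpha$ outside $B_j$, and at most one on $B_j$. Hence, for every fixed $\pi\in\Pi_p$,
$$\mathbb E\,\frac1{JN}\sum_{j,i}\pi[z_i]\big(f^*(z_i)-f_{j,i}(a_i)\big)=2\,\mathbb E\,\frac1{JN}\sum_{j,i}\pi[z_i]\,\xi_{j,i}\le10\alpha.\tag{6}$$

**Step 4: A function on new views.** Draw all random seeds in advance. Then $f_{j,i}=\Phi_{j,i}(h_i;Z_i)$ for a deterministic map $\Phi_{j,i}$, where $Z_i$ consists of the seeds, the other views, and $(a_l,y_l)_{l<i}$. In particular, $Z_i$ is independent of the $i$-th example. Define
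$$F(h,\cdot)=\frac1{JN}\sum_{j,i}\Phi_{j,i}(h;Z_i).$$
We compute it by rerunning Step 1 with $h$ placed at each position in turn. By convexity, $F(h,\cdot)\in\mathcal K(h)$.

Let $\bar F(z)=\mathbb E\,F(z)$. By the independence just noted, (6) states that
$$\mathbb E_{z\sim\mu}\big[\pi[z]\,(f^*(z)-\bar F(z))\big]\le10\alpha\qquad\text{for all }\pi\in\Pi_p .$$
Finally, let $\hat f$ be the average of $\lceil\alpha^{-2}\rceil$ independent copies of $F$. Then $\mathbb E|\hat f(z)-\bar F(z)|\le\alpha$ for every $z$. Since $0\le\pi[z]\le1$,
$$\sup_{\pi\in\Pi_p}\mathbb E_{z\sim\mu}\big[\pi[z]\,(f^*(z)-\hat f(z))\big]\le10\alpha+\mathbb E_{z\sim\mu}|\hat f(z)-\bar F(z)| .$$
The right-hand side is nonnegative and has expectation at most $11\alpha$. ∎
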